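\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Sharp Order Barrier for Sequential Probabilistic Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a stiff initial value problem can be solved by an integrator that only moves forward in time. For dissipative problems whose solution has $k\geq3$ derivatives, the best error attainable in $N$ steps, uniformly in stiffness and dimension, is of order exactly $N^{-2k/3}$. The lower bound applies to all sequential algorithms. They may be nonlinear and randomised, choose their steps adaptively or at random, solve implicit equations exactly and use derivatives of the vector field. The classical order $k-1$ is therefore attainable only when it is at most two, which is the threshold in Dahlquist's second barrier. In particular, no sequential modification of the implicit probabilistic Adams--Moulton methods of \citet{teymur18} retains their higher orders uniformly on stiff problems. A filtered backward differentiation formula attains the bound. We then show that the barrier disappears if the implicit equation is imposed at a random time in the recent past. The resulting integrator makes one implicit solve per step, is contractive in mean square, and has error $N^{-(k-1/2)}$, which is optimal among all algorithms.
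\end{abstract}

\section{Set-up, motivation and context}\label{setup}

Suppose that the likelihood in a Bayesian inverse problem depends on the solution of an initial value problem (IVP)
\begin{equation}\label{ivp}
\dot x(t)=f(t,x(t)),\qquad 0\le t\le1,\qquad x(0)=X_0\in\R^d .
\end{equation}
A probabilistic integrator replaces $x$ by a random approximation, whose spread is meant to carry the numerical error into the posterior. The field $f$ changes as the model parameters are explored, and its stiffness may change by orders of magnitude. One would therefore like error bounds that do not depend on the stiffness.

\citet{teymur18} argue for two design principles. An integrator should be \emph{sequential}, generating its evaluations of $f$ as it advances in time. It should also be \emph{implicit}, so that the dynamics at the new time act on the step being taken, with the gains in stability and accuracy familiar from numerical analysis. They build probabilistic Adams--Moulton methods of every order on these principles. Their convergence theorem, however, requires the step to be smaller than a multiple of the reciprocal Lipschitz constant, and so leaves out the problems for which implicit methods are needed. We ask how accurate \emph{any} integrator built on these principles can be on such problems.

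We use the standard setting of nonlinear stiff analysis. The field $f$ is continuous and \emph{dissipative}, meaning that
\begin{equation}\label{diss}
\ip{f(t,z)-f(t,\tilde z)}{z-\tilde z}\le0\qquad\text{for all }t,z,\tilde z .
\end{equation}
We write $|\cdot|$ for the Euclidean norm. Let $\mathcal F_k$ be the class of all such problems, in all dimensions $d$, whose solution lies in $H^k(0,1)$ and satisfies
\[
\max_{1\le j\le k}\|x^{(j)}\|_{L^2(0,1)}\le1 .
\]
No bound is placed on any derivative of $f$. A classical method of order $p$ uses $k=p+1$ derivatives of the solution.

\subsection{Stability barriers and randomised integrators}

\citet{dahlquist63} proved that an A-stable linear multistep method has order at most two. \citet{wanner78} extended this to general linear formulae, for which the order is at most twice the number of poles. For nonlinear problems, algebraically stable diagonally implicit Runge--Kutta methods have order at most four \citep{hairer80}, and \citet{hewitt10} construct diagonally implicit general linear methods with this stability property, of stage order two and order up to four. Error bounds that depend only on the smoothness of the solution are the subject of B-convergence theory \citep{frank81,hairer96}. Each of these barriers concerns a family of formulae and is proved from the algebraic structure of that family. None covers a solver whose coefficients depend on the Jacobian, on earlier residuals and on random numbers, as those of a probabilistic integrator may.

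Lower bounds valid for all algorithms are known when $f$ itself has bounded derivatives. In that setting randomisation gains exactly half an order \citep{heinrich08,daun11}, as it does for quadrature \citep{bakhvalov59}, and the optimal methods simply step forward through the interval.

Several papers seek this gain together with stiff stability. \citet{eisenmann19} obtain order $1/2$ for a randomised backward Euler method under a monotonicity condition. The implicit schemes of \citet{bochacik24} are asymptotically A-stable but not mean-square A-stable. \citet{eisenmann26} give an algebraically stable two-stage method of order up to $5/2$, with constants that depend on derivatives of $f$. \citet{zhu26} gain half an order for Adams methods of every order under Lipschitz and smoothness conditions on $f$, and identify low-order members that are A- or L-stable. In probabilistic numerics, \citet{lie19} analyse a perturbed implicit Euler method and leave stiffness for future work, while filters that use the Jacobian are designed with linear stiff stability in view \citep{tronarp19,bosch26}.

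These results leave open whether some sequential method, perhaps a randomised one, has full order on $\mathcal F_k$ for large $k$. We know of no earlier lower bound that depends on the order in which times are visited.

\subsection{Sequential solvers}\label{model}

A \emph{query} is a triple $(t,\gamma,w)\in[0,1]\times[0,\infty)\times\R^d$. Its answer is the solution $z$ of
\begin{equation}\label{query}
z-\gamma f(t,z)=w,
\end{equation}
together with $f(t,z)$ and all partial derivatives of $f$ at $(t,z)$ that exist. The solution exists and is unique by \eqref{diss} \citep{minty62}. The choice $\gamma=0$ is an ordinary evaluation, and $\gamma>0$ is an exact implicit solve.

A \emph{solver} is given $d$, $X_0$ and a random seed. It makes at most $Q$ queries, where $Q$ is any number independent of $d$, and returns an estimate $\hat X$ of $x(1)$. Each query, and the estimate, may be any measurable function of the seed and the earlier answers. There is no limit on arithmetic or memory. We let $N$ bound the number of distinct times queried, and call the solver \emph{sequential} if its query times are non-decreasing.

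Linear multistep methods are sequential, as are their probabilistic versions \citep{teymur16}, the solver of \citet{chkrebtii16}, and ODE filters with or without a final smoothing pass. So are the methods of \citet{conrad17} when the stages of the underlying formula are ordered in time. The integrators of \citet{teymur18} are covered in both forms in which they are implemented: the semi-implicit Gaussian approximation, and sampling of each step by a fixed number of Markov chain iterations. Step sizes may be adaptive and random. A solver ceases to be sequential if it rejects a step and retreats, or if it couples several times in one nonlinear system.

\section{Two methods and a barrier}\label{methods}

We describe two integrators and then state the theorem that shows each to be optimal in its class. Fix $k\geq3$ and put $h=1/N$ and $t_n=nh$.

A change of clock removes the need for starting values. Translate so that $X_0=0$, and replace $x(t)$ by $x(t^k)$ and $f(t,z)$ by $kt^{k-1}f(t^k,z)$, both extended by zero to $t<0$. This preserves \eqref{diss}, the value $x(1)$ and the order of the query times. An implicit solve for the new field is one query to the old field. The new solution lies in $H^k(-\infty,1)$, because its derivatives of order less than $k$ vanish at $0$. By the chain rule its $k$th derivative has $L^2$ norm bounded in terms of $k$ alone. Both methods are applied to this transformed problem.

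\paragraph{A filtered backward differentiation formula.}
For sequences that vanish when $n\le0$, define the backward difference $D$ and the moving average $S$ by
\[
(DZ)_n=Z_n-Z_{n-1},\qquad (SZ)_n=\frac{(SZ)_{n-1}+\varepsilon Z_n}{1+\varepsilon},\qquad \varepsilon=h^{1/3}.
\]
The first method is
\begin{equation}\label{bdf}
\big((D+\tfrac12D^2+P\Lambda)Z\big)_n=hf(t_n,Z_n),\qquad
P=\sum_{j=3}^{k-1}\frac{D^j}{j},\qquad \Lambda=\big(I-(I-S)^{k-3}\big)^3 .
\end{equation}
This is the two-step backward differentiation formula (BDF2), with the higher-order corrections applied only to the slowly varying part of the sequence. For $k=3$ it is BDF2 itself. The coefficient of $Z_n$ on the left is at least $3/2$, so each step is one query.

\paragraph{A probabilistic window integrator.}
The second method keeps the derivative-space discrepancy of \citet{teymur18}, and randomises the time at which it is evaluated. As in the representation of \citet{nordsieck62}, the state is an $\R^d$-valued polynomial $u_n$, here of degree less than $k$, with $u_0=0$.

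Let $\pi_0,\dots,\pi_{k-1}$ be the orthonormal Legendre polynomials on $[0,1]$. Fix $m\geq1$, depending only on $k$, such that
\begin{equation}\label{m}
\sum_{j<k}\big(\pi_j(\vartheta)+\pi_j'(\vartheta)\big)^2\le m\qquad\text{for }-1/m\le\vartheta\le1 .
\end{equation}
Every sufficiently large $m$ will do. The window has length $L=mh$, and we use the norm
\[
\|u\|_n^2=\frac1L\int_{t_n-L}^{t_n}|u(t)|^2\,\mathrm dt .
\]
To advance from $u_n$, draw independent $U,U'\sim\mathcal U[0,1]$ and $\zeta\sim\mathcal N(0,H)$, where $H$ is a fixed covariance matrix, possibly zero. Set $\tau=t_{n+1}-LU-hU'$ and solve
\begin{equation}\label{residual}
r(Y)=\zeta,\qquad r(z)=\frac{z-u_n(\tau)}{L}+\dot u_n(\tau)-f(\tau,z).
\end{equation}
This is one query. Writing $\vartheta_t=1-(t_{n+1}-t)/L$, put
\begin{equation}\label{update}
u_{n+1}(t)=u_n(t)+\frac{g(t)}{m}\,\big(Y-u_n(\tau)\big),\qquad
g(t)=\sum_{j<k}(\pi_j+\pi_j')(\vartheta_\tau)\,\pi_j(\vartheta_t).
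\end{equation}
The method is not sequential, but it never looks back more than $m+1$ steps.

\subsection{Mathematical properties}

Part \textit{(i)} of the following Theorem is the main result. The proof is given in the appendix.

\begin{theorem*}
For every integer $k\geq3$ there is a constant $C_k$ such that the following statements hold.
\begin{enumerate}
\item[(i)] For every $N\geq1$ and every sequential solver that queries at most $N$ distinct times, there is a problem in $\mathcal F_k$ on which
\[
\Prob\big(|\hat X-x(1)|\geq C_k^{-1}N^{-2k/3}\big)\geq0.9 .
\]
The problem can be chosen so that $f$ is infinitely differentiable, $f(t,\cdot)$ is globally Lipschitz and is minus the gradient of a convex function, and $\sup_t|x^{(j)}(t)|\le1$ for $j\le k$.

\item[(ii)] For $N\geq C_k$ and every problem in $\mathcal F_k$, the sequential method \eqref{bdf} satisfies
\[
\max_{n\le N}|Z_n-x(t_n)|\le C_kN^{-2k/3}.
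\]

\item[(iii)] The window integrator is contractive in mean square for every $h$: two states advanced with the same $\tau$ and $\zeta$ satisfy $\E\|u_{n+1}-\tilde u_{n+1}\|_{n+1}^2\le\|u_n-\tilde u_n\|_n^2$. If $\operatorname{tr}H\le h^{2k-2}$, then for every problem in $\mathcal F_k$ and every $0<\alpha<1$,
\begin{gather*}
\max_{n\le N}\big(\E|u_n(t_n)-x(t_n)|^2\big)^{1/2}\le C_kN^{-(k-1/2)},\\
\Prob\Big(\max_{n\le N}|u_n(t_n)-x(t_n)|>C_k\alpha^{-1/2}N^{-(k-1/2)}\Big)\le\alpha .
\end{gather*}
Every solver that queries at most $N$ distinct times, sequential or not, has root-mean-square error at least $C_k^{-1}N^{-(k-1/2)}$ on some problem in $\mathcal F_k$.
\end{enumerate}
\end{theorem*}

In the upper bounds, $x$ is the solution after the change of clock, which has the same final value.

\subsection{Where the exponent comes from}

We give an informal account of \textit{(i)}. Split the velocity as $\dot x=b+v$ with $\ip xv<0$. A dissipative field can be built that shows only $b$ at all points nearly orthogonal to $v$. In high dimension, a solver can leave that region only by using directions it has already been shown. Against a sequential solver it is therefore enough that $v$ be orthogonal to the \emph{past and present} values of $b$.

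Divide time into cells of length $\delta\approx1/N$. Give the solution one small component for each cell, which varies on a longer time scale $\ell$ and passes through zero in its own cell. The velocity of this component is hidden before the crossing and shown after it. During the crossing, the direction shown is tilted towards a second, constant component. The tilt makes $\ip xv$ more negative, and this allows the hidden part of the solution to grow. The solver learns the constant component only if it visits that cell.

For components of relative size $\beta$, the growth is of order $\beta\delta\ell^{-3/2}$ and the accompanying loss is of order $\beta^2\delta^2\ell^{-3}$. With $\ell=\delta^{2/3}$ and $\beta$ small, the hidden part grows by a fixed factor. Repeating the construction amplifies a tiny unobserved disturbance until it reaches the largest size allowed by smoothness, which is $\ell^k=\delta^{2k/3}$.

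Hiding directions by means of a maximum of convex functions and a random rotation is a standard device in lower bounds for optimisation \citep{nemirovsky83,woodworth17,carmon20}, and we borrow it. The new ingredient is the amplifying curve.

\subsection{Calibration}

\citet{teymur18} ask whether the scale of the solver noise can be deduced from characteristics of the method, such as its number of steps or its error constant. For stiff problems, part \textit{(i)} limits any rule of this kind. Suppose that a sequential solver reports a ball about $\hat X$ that contains $x(1)$ with probability at least $0.9$ on every problem in $\mathcal F_k$. On the problem from \textit{(i)}, the radius must be at least $C_k^{-1}h^{2k/3}$ with probability at least $0.8$.

The $s$-step Adams--Moulton method has order $s+1$ and corresponds to $k=s+2$. When $s\geq2$ we have $2(s+2)/3<s+1$. Hence no radius $Ch^{s+1}$, with $C$ determined by the method and the bounds on the derivatives of the solution, has the stated coverage for small $h$. For the window integrator, part \textit{(iii)} gives an a priori band of width $O(h^{s+3/2})$ that is valid at every step size and every stiffness.

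\section{Consequences for existing integrators}

Table \ref{rates} compares the exponents. The inequality $k-1\le2k/3$ holds precisely when $k-1\le2$. Thus the threshold found by Dahlquist for linear multistep formulae is also the threshold for all sequential algorithms. Beyond it, a sequential solver needs at least $3p/2$ derivatives of the solution to reach order $p$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Derivatives of the solution & $3$ & $4$ & $5$ & $6$ & $k$\\
\midrule
Classical order & $2$ & $3$ & $4$ & $5$ & $k-1$\\
Optimal order on $\mathcal F_k$, sequential solvers & $2$ & $8/3$ & $10/3$ & $4$ & $2k/3$\\
Optimal order on $\mathcal F_k$, all solvers & $5/2$ & $7/2$ & $9/2$ & $11/2$ & $k-1/2$\\
\bottomrule
\end{tabular}
\caption{Convergence orders. Randomisation is permitted in the last two rows.}
\label{rates}
\end{table}

Since \eqref{bdf} is deterministic, randomisation does not improve the order of sequential solvers on $\mathcal F_k$. In particular BDF2 has optimal order among them on $\mathcal F_3$. The half order gained by randomised methods on non-stiff problems can survive stiffness only in a method that is not sequential.

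The Theorem is consistent with the high B-convergence orders of Gauss and Radau methods \citep[Section IV.15]{hairer96}, because these couple several times in each solve. It shows that some such departure from time order is necessary. Part \textit{(iii)} shows that looking back a bounded number of steps is enough.

\section{Conclusions and avenues for further work}

We have found the exact stiffness-uniform convergence order of sequential integrators, and shown that implicitness, derivative information, adaptivity and randomisation cannot raise it. We have also given an implicit probabilistic integrator that attains the unrestricted optimum with one solve per step.

The lower bound is a worst-case statement about dimension-free estimates, which is the form that B-convergence results take. Our hard problems are non-autonomous, have very large Lipschitz constants, and have dimension $Q\exp(O(\log^2N))$. We do not know the optimal sequential order in a fixed dimension, or under an additional bound on the variation of the Jacobian. The two methods serve to establish the rates, and we have not tested them numerically. Their constants are not optimised; for example, \eqref{m} requires $m\geq273$ when $k=3$. It would be useful to find the shortest look-back that removes the barrier.

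\clearpage
\section*{Appendix -- Proof of Theorem}

Throughout, $C$ denotes a constant that depends only on $k$. Other notation is local to each part.

\subsection*{Proof of \textit{(i)}}

\paragraph{Step 1: an amplifying curve.}
Let $\bg_0,\dots,\bg_M,\be_1,\dots,\be_M$ be an orthonormal basis of $\R^{2M+1}$. For $1\le c\le M$, cell $c$ is the interval $[(c-1)/M,\,c/M)$.

\begin{lemma*}
There are constants $\kappa>0$ and $M_0$, and a smooth function $\lambda:[0,1]\to[0,1]$ vanishing near $0$ and $1$, with the following property. For every $M\geq M_0$ there are smooth curves $\Psi,b^c,v^c:[0,1]\to\R^{2M+1}$ and subspaces $E_c$, for $1\le c\le M$, such that:
\begin{enumerate}
\item[(a)] $|\Psi^{(k)}|\le CM^{2k/3}$ everywhere, $\Psi=\bg_0$ near $0$, and near $1$
\[
\Psi=\sqrt{\tfrac34+\kappa}\;\bg_0+\frac1{2\sqrt M}\sum_{i=1}^M\bg_i\,;
\]
\item[(b)] $\Psi'=b^c+\lambda v^c$ and $b^c\in E_c$ on all of $[0,1]$;
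\item[(c)] on the closure of cell $c$ we have $\ip\Psi{v^c}<0$ and $v^c\perp E_1+\dots+E_c$;
\item[(d)] $\bg_i\perp E_c$ whenever $0\le i\le M$ and $i\neq c$.
\end{enumerate}
\end{lemma*}

\begin{proof}
Fix four smooth functions, independent of $M$:
\begin{itemize}
\item $a$, with values in $[0,1]$, compactly supported in $(\frac13,\frac23)$ and not identically zero;
\item $\psi$, compactly supported in $(-1,1)$, with $\psi(u)=u$ for $|u|\le\frac12$;
\item $\chi$, with values in $[0,1]$, equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac14,1]$;
\item $\lambda$, with values in $[0,1]$, equal to $1$ on $[\frac18,\frac78]$ and vanishing near $0$ and $1$.
\end{itemize}
Put $\delta=1/M$, $\ell=\delta^{2/3}$, $s_i=(i-\frac12)\delta$ and $a_i=a(s_i)$. The number $\beta>0$ and the function $\phi$ will be chosen below, independently of $M$. We take $M_0$ so large that $\ell\le\frac1{12}$ and $\delta\sup|a'|\le\beta$. Define
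\begin{align*}
p_i(s)&=\beta a_i\sqrt{\delta/\ell}\;\psi\big((s-s_i)/\ell\big),\\
\Psi&=\phi\,\bg_0+\tfrac12\sqrt\delta\,\chi\sum_{i=1}^M\bg_i+\sum_{i=1}^Mp_i\be_i,\\
b^c&=\sum_{i<c}p_i'\be_i+\tfrac12p_c'(\be_c+\bg_c),\\
E_c&=\operatorname{span}\big(\{a_i\be_i:i<c\}\cup\{a_c(\be_c+\bg_c)\}\big).
\end{align*}
Every $p_i$ is supported in $[\frac14,\frac34]$. It is clear that $b^c\in E_c$ and that (d) holds. Moreover
\begin{gather}
\Psi'-b^c=\phi'\bg_0+\tfrac12\sqrt\delta\,\chi'\sum_{i=1}^M\bg_i+\tfrac12p_c'(\be_c-\bg_c)+\sum_{i>c}p_i'\be_i,\label{hidden}\\
\ip\Psi{\Psi'-b^c}=\phi\phi'+\tfrac14\chi\chi'-\tfrac14\sqrt\delta\,\chi p_c'+\tfrac12p_cp_c'+\sum_{i>c}p_ip_i'.\label{inner}
\end{gather}

Let $s$ lie in the closure of cell $c$. Then $|s-s_c|\le\delta/2\le\ell/2$. Since $\ell^3=\delta^2$, we have $p_c(s)=\beta a_c\delta^{-1/2}(s-s_c)$. Also $\chi(s)=1$ if $a_c\neq0$. Hence
\begin{equation}\label{own}
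\tfrac14\sqrt\delta\,\chi p_c'=\tfrac14\beta a_c\geq\tfrac14\beta a(s)-\tfrac14\beta^2,\qquad \tfrac12|p_cp_c'|\le\tfrac14\beta^2 .
\end{equation}
To bound the last sum in \eqref{inner}, write it as
\[
\sum_{i>c}p_ip_i'=\beta^2\ell^{-2}\,\delta\sum_{i>c}G(s_i),\qquad G(\theta)=a(\theta)^2\,(\psi\psi')\big((s-\theta)/\ell\big).
\]
The function $G$ is supported in an interval of length $2\ell$, with $|G''|\le C\ell^{-2}$ and $|G(\theta)|\le C|\theta-s|/\ell$. By the error bound for the midpoint rule,
\[
\Big|\delta\sum_{i>c}G(s_i)-\int_s^1G\Big|\le\frac{\delta^2}8\int|G''|+\int_s^{c\delta}|G|\le C\delta^2/\ell=C\ell^2 .
\]
Integrating by parts and using $\psi(0)=0$ gives
\[
\Big|\int_s^1G\Big|=\frac\ell2\,\Big|\int_s^1(a^2)'(\theta)\,\psi\big((s-\theta)/\ell\big)^2\,\mathrm d\theta\Big|\le C\ell^2 .
\]
So the last sum in \eqref{inner} is at most $C\beta^2$. Together with \eqref{own}, this shows that on the closure of cell $c$
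\begin{equation}\label{innerbound}
\ip\Psi{\Psi'-b^c}\le\phi\phi'+\tfrac14\chi\chi'-\tfrac14\beta a+A\beta^2,
\end{equation}
where $A>0$ depends only on $a$ and $\psi$.

Choose $\beta$ so small that $4A\beta^2\le\frac14$ and
\[
\kappa:=\tfrac12\beta\int_0^1a-4A\beta^2\int_0^1\lambda>0 .
\]
Define $\phi>0$ and $v^c$ by
\begin{align*}
\phi(s)^2&=1-\tfrac14\chi(s)^2+\tfrac12\beta\int_0^sa-4A\beta^2\int_0^s\lambda,\\
v^c&=\Psi'-b^c-2A\beta^2(1-\lambda)\phi^{-1}\bg_0 .
\end{align*}
Then $\phi^2\geq\frac12$, so $\phi$ is smooth.

On $[\frac18,\frac78]$ we have $\lambda=1$ and $v^c=\Psi'-b^c$. There \eqref{innerbound} gives $\ip\Psi{v^c}\le-A\beta^2$ on the closure of cell $c$. Outside $[\frac18,\frac78]$ we have $b^c=0$ and $\Psi'=-2A\beta^2\lambda\phi^{-1}\bg_0$. There $v^c=-2A\beta^2\phi^{-1}\bg_0$ and $\ip\Psi{v^c}=-2A\beta^2$. This proves (b) and the inequality in (c).

If the closure of cell $c$ meets $[0,\frac14]$, then $a_i=0$ for $i\le c$, so $E_1=\dots=E_c=\{0\}$. Otherwise $\chi'=0$ on that closure, and by \eqref{hidden} the vector $v^c$ is a combination of $\bg_0$, $\be_c-\bg_c$ and the $\be_i$ with $i>c$. Each of these is orthogonal to $E_1,\dots,E_c$. This completes (c).

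The end values in (a) follow from the definitions. At any $s$, at most $3\ell/\delta$ of the $p_i^{(k)}$ are non-zero, so $\sum_i|p_i^{(k)}|^2\le C\ell^{-2k}$. The other two terms of $\Psi$ have derivatives bounded independently of $M$. Hence $|\Psi^{(k)}|\le C\ell^{-k}=CM^{2k/3}$.
\end{proof}

\paragraph{Step 2: repeated amplification.}
Take $M=\max(2N,M_0)$. Let $W>0$ and the integer $J\geq1$ be parameters, to be fixed at the end of this step. Stage $0$ is the interval $[0,\frac12)$. Stages $1,\dots,J$ are consecutive intervals filling $[\frac12,1]$, of lengths
\[
\Delta_j=\Delta\rho^{\,j-J},\qquad \rho=(1+\kappa)^{1/(2k)} .
\]
The normalising constant satisfies $\Delta\geq\frac12(1-\rho^{-1})$ for every $J$. Divide each stage into $M$ equal cells, closed on the left and open on the right, and assign $t=1$ to the last cell.

Define sets of \emph{nodes} by $\mathcal N_0=\{1,\dots,M\}$ and $\mathcal N_j=\mathcal N_{j-1}\times\{0,\dots,M\}$. Put $W_j=W(1+\kappa)^{j-J}$ and assign weights
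\[
\omega_c=\frac{W_0}M\quad(c\in\mathcal N_0),\qquad
\omega_{(\nu,0)}=(\tfrac34+\kappa)\,\omega_\nu,\qquad
\omega_{(\nu,c)}=\frac{\omega_\nu}{4M}\quad(c\geq1).
\]
The weights in $\mathcal N_j$ sum to $W_j$.

We attach a unit vector $\bu_\nu$ to each node, working in a space $\R^{d_0}$ with enough basis vectors for the following construction. The vectors $\bu_c$, $c\in\mathcal N_0$, are distinct basis vectors. For $1\le j\le J$ and $\nu\in\mathcal N_{j-1}$, let $\iota_\nu:\R^{2M+1}\to\R^{d_0}$ be a linear isometry that maps $\bg_0$ to $\bu_\nu$ and maps the other $2M$ basis vectors to previously unused basis vectors. Call its range the \emph{block} of $\nu$, and put $\bu_{(\nu,c)}=\iota_\nu\bg_c$. By induction, the vectors attached to the nodes of one $\mathcal N_j$ are orthonormal, and their blocks are mutually orthogonal.

Let $\sigma$ be a smooth function equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Define
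\[
X(t)=\sum_{c=1}^M\sqrt{\omega_c}\,\sigma(2Mt-c+1)\,\bu_c\quad\text{in stage }0,\qquad
X(t)=\sum_{\nu\in\mathcal N_{j-1}}\sqrt{\omega_\nu}\,\iota_\nu\Psi(s)\quad\text{in stage }j\geq1,
\]
where $s\in[0,1]$ is the relative position of $t$ in its stage. By (a), $X$ equals the constant $\sum_{\nu\in\mathcal N_j}\sqrt{\omega_\nu}\bu_\nu$ near the end of stage $j$ and near the start of stage $j+1$. So $X$ is smooth.

In stage $j\geq1$,
\[
|X^{(k)}|^2\le CW_{j-1}\Delta_j^{-2k}M^{4k/3}\le CW\Delta^{-2k}M^{4k/3}.
\]
This is at most $1$ for a choice
\begin{equation}\label{W}
W=C^{-1}M^{-4k/3}
\end{equation}
that does not depend on $J$. In stage $0$ we have $|X^{(k)}|^2\le CW_0M^{2k}$, which is at most $1$ for a suitable $J=O(\log M)$. Since $X$ vanishes near $0$, it follows that $|X^{(i)}|\le1$ on $[0,1]$ for all $i\le k$.

\paragraph{Step 3: the vector field.}
In cell $c$ of stage $j\geq1$, property (b) gives
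\begin{equation}\label{split}
\dot X=B+\sum_{\nu\in\mathcal N_{j-1}}\lambda_\nu v_\nu,
\end{equation}
where
\[
B=\frac1{\Delta_j}\sum_\nu\sqrt{\omega_\nu}\,\iota_\nu b^c(s),\qquad
\lambda_\nu=\frac{\sqrt{\omega_\nu}}{\Delta_j}\lambda(s)\geq0,\qquad
v_\nu=\iota_\nu v^c(s).
\]
In stage $0$ we put $B=\dot X$ and let the sum in \eqref{split} be empty. By (c), the orthogonality of the blocks and compactness, there are $\eta>0$ and $V<\infty$ such that $\ip X{v_\nu}\le-\eta$ and $|v_\nu|\le V$ on every closed cell.

Put $\epsilon=\eta/8$. Let $\varrho$ be a smooth convex function with $\varrho=0$ on $(-\infty,0]$ and $\varrho'=1$ on $[\eta/2,\infty)$. For $v,z\in\R^d$ define
\[
\Phi_\circ(z)=\epsilon\sqrt{1+|z|^2},\qquad
\Phi_v(z)=\Phi_\circ(z)+\varrho\big(-\ip zv-\Phi_\circ(z)\big).
\]
The map $(p,q)\mapsto p+\varrho(q-p)$ is convex and non-decreasing in $p$, so $\Phi_v$ is convex. It is smooth in $(v,z)$ and has bounded Hessian in $z$. We use two further properties.
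\begin{enumerate}
\item[(P1)] If $|z|\le1$ and $\ip zv\le-\frac34\eta$, then $\nabla\Phi_v(z)=-v$.
\item[(P2)] If $|\ip zv|\le\epsilon|z|$, then $\Phi_{v'}(z')=\Phi_\circ(z')$ for all $(v',z')$ near $(v,z)$.
\end{enumerate}
Indeed, the argument of $\varrho$ is at least $\eta/2$ in the first case, and strictly negative in the second.

Let $d>d_0$, and let $O:\R^{d_0}\to\R^d$ be a uniformly distributed linear isometry, independent of the solver's seed. Define
\begin{equation}\label{field}
f_O(t,z)=OB(t)-\sum_\nu\lambda_\nu(t)\,\nabla\Phi_{Ov_\nu(t)}(z).
\end{equation}
For each $t$ this is minus the gradient of a convex function, so \eqref{diss} holds. It is globally Lipschitz in $z$. By (P1) and \eqref{split}, $x=OX$ solves \eqref{ivp} with $X_0=0$. The field is smooth within each cell but may jump at cell boundaries. We remove the jumps in Step 5. Until then, time derivatives at a query are those of the formula for the cell that contains it.

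\paragraph{Step 4: what the solver sees.}
We may assume that the solver makes exactly $Q$ queries, at non-decreasing times $\tau_1,\dots,\tau_Q$ that take at most $N$ values, whatever answers it receives. A cell is \emph{visited} if it contains a query time. A node $(c_0,\dots,c_j)\in\mathcal N_j$ is \emph{exposed} if, for some $i\le j$, we have $c_i\geq1$ and cell $c_i$ of stage $i$ is visited. Because the solver is sequential, the exposed nodes of $\mathcal N_{j-1}$ are already determined when any query is made in stage $j$.

For given $i$ and $c\geq1$, the nodes of $\mathcal N_J$ with $c_i=c$ have total weight at most $W/M$. At most $N\le M/2$ cells are visited. Therefore, in every run,
\begin{equation}\label{survive}
\sum_{\nu\in\mathcal N_J\text{ unexposed}}\omega_\nu\geq W/2 .
\end{equation}

Consider an \emph{ideal run}, in which each query is answered using \eqref{field} with $\Phi_{Ov_\nu}$ replaced by $\Phi_\circ$ for every unexposed $\nu$. This modified field is also dissipative. Let $z_q$ be the solution of \eqref{query} returned by query $q$ in this run.

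We record the directions on which the answers can depend. A query in cell $c$ of stage $0$ \emph{releases} the vector $\bu_c$. A query in cell $c$ of stage $j\geq1$ releases $\iota_\nu E_c$ for every unexposed $\nu\in\mathcal N_{j-1}$, and the whole block of every exposed $\nu\in\mathcal N_{j-1}$. Let $K_q\subset\R^{d_0}$ be the span of everything released by the first $q$ queries. By (b), the field used to answer query $q$ depends on $O$ only through $O|_{K_q}$, throughout the cell containing $\tau_q$.

We claim that the following statements hold.
\begin{enumerate}
\item[(O1)] If $\nu\in\mathcal N_j$ is unexposed, then $\bu_\nu$ is orthogonal to everything released in stages $0,\dots,j$. If $j<J$, so is the block of $\nu$.
\item[(O2)] If $\tau_q$ lies in stage $j\geq1$ and $\nu\in\mathcal N_{j-1}$ is unexposed, then $v_\nu(\tau_q)\perp K_q$.
\end{enumerate}
The second assertion of (O1) follows from the first, since the other basis vectors of the block are not used in stages $0,\dots,j$. The first is clear for $j=0$. For $j\geq1$ write $\nu=(\mu,c)$. Then $\mu$ is unexposed, and $\bu_\nu=\iota_\mu\bg_c$ lies in the block of $\mu$. By induction this block is orthogonal to everything released before stage $j$, and it is orthogonal to the other blocks of stage $j$. Within it, only the spaces $\iota_\mu E_{c'}$ for visited cells $c'$ are released. Since $\nu$ is unexposed, $c'\neq c$, and (d) completes the proof of (O1).

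For (O2), let $\tau_q$ lie in cell $c$. By (O1) and the orthogonality of the blocks, we need only consider the spaces $\iota_\nu E_{c'}$ released so far in stage $j$. The solver is sequential, so $c'\le c$, and (c) gives the claim.

Let $\mathcal G_q$ be the $\sigma$-field generated by the seed and by $K_i$ and $O|_{K_i}$ for $i\le q$. The first $q$ answers are $\mathcal G_q$-measurable. The space $K_q$ contains $K_{q-1}$, takes finitely many values, and is $\mathcal G_{q-1}$-measurable. A uniform isometry can be generated one vector at a time in any orthonormal basis. It follows by induction that, given $\mathcal G_q$, the restriction of $O$ to $K_q^\perp$ is a uniform isometry into $(OK_q)^\perp$. Thus, for $\mathcal G_q$-measurable $z\in\R^d$ and $v\in K_q^\perp$,
\begin{equation}\label{haar}
\E\big[\ip z{Ov}^2\,\big|\,\mathcal G_q\big]\le\frac{|z|^2|v|^2}{d-d_0}.
\end{equation}

Each $\mathcal N_j$ has at most $d_0$ elements. By (O2), \eqref{haar} and Markov's inequality, outside an event of probability at most $Qd_0V^2/(\epsilon^2(d-d_0))$ we have
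\begin{equation}\label{good}
|\ip{z_q}{Ov_\nu(\tau_q)}|\le\epsilon|z_q|
\end{equation}
for every $q$ and every unexposed $\nu$ occurring in \eqref{field} at time $\tau_q$. In that case (P2) shows that the ideal field and $f_O$ agree near $(\tau_q,z_q)$ within the current cell. So $z_q$ also solves \eqref{query} for $f_O$. That solution is unique, and all derivatives agree there. By induction on $q$, the run on $f_O$ then coincides with the ideal run.

It remains to bound the error of the ideal run. Let $y$ be the projection of $X(1)$ onto $K_Q^\perp$. By (O1) and \eqref{survive}, $|y|^2\geq W/2$. The vector $z=\hat X-O(X(1)-y)$ is $\mathcal G_Q$-measurable, and $\hat X-x(1)=z-Oy$. By \eqref{haar}, outside an event of probability at most $4/(3(d-d_0))$ we have $\ip z{Oy}^2\le\frac34|z|^2|y|^2$. Then
\[
|z-Oy|^2\geq|z|^2-\sqrt3\,|z||y|+|y|^2\geq\tfrac14|y|^2\geq W/8 .
\]
Choose $d$ so large that the two exceptional probabilities sum to at most $0.05$. For the run on $f_O$ we obtain
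\begin{equation}\label{rough}
\Prob\big(|\hat X-x(1)|^2\geq W/8\big)\geq0.95,
\end{equation}
where the probability is over both $O$ and the seed.

\paragraph{Step 5: smoothing in time.}
The field \eqref{field} is smooth in stage $0$ and vanishes near the ends of every stage. Let $t^*$ be one of the finitely many remaining cell boundaries. Let $f^-$ and $f^+$ be the formulae \eqref{field} for the cells to its left and right. Both are defined and smooth for $t$ near $t^*$. Both satisfy $f^\pm(t,x(t))=\dot x(t)$ on a neighbourhood of $t^*$ that does not depend on $O$. This is because (b) holds on the whole stage, while (P1) needs only $\ip X{v_\nu}\le-\frac34\eta$.

For small $\varsigma>0$, redefine the field on each open interval $(t^*-\varsigma,t^*)$ as a convex combination of $f^-$ and $f^+$. Take the weight of $f^+$ to be a smooth function of $t$, equal to $0$ near the left end and to $1$ near the right end. The new field is infinitely differentiable and has the same solution. It is still globally Lipschitz in $z$ and is minus the gradient of a convex function. It gives the same answer as $f_O$ to every query outside these open intervals.

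Each run on $f_O$ has finitely many query times, and so avoids all the intervals once $\varsigma$ is small enough. By dominated convergence we can fix $\varsigma$ so that this happens with probability at least $0.95$. Then \eqref{rough} holds for the smooth field with $0.9$ in place of $0.95$. By Fubini's theorem it holds for some fixed $O$. Finally, \eqref{W} and $M\le CN$ give $\sqrt{W/8}\geq C^{-1}N^{-2k/3}$. This proves \textit{(i)}.

\subsection*{Proof of \textit{(ii)}}

The operators $D$ and $S$ are commuting causal convolutions. The weights of $S$ are non-negative and sum to one. Hence $\|D\|\le2$ and $\|S\|\le1$ on $\ell^2(\{1,\dots,n\};\R^d)$, for every $n$. The definition of $S$ gives
\[
DS=\varepsilon(I-S).
\]
For $k\geq4$, the polynomial $P$ is divisible by $D^3$, the polynomial $\Lambda$ by $S^3$, and $I-\Lambda$ by $(I-S)^{k-3}$. Since $\varepsilon^3=h$, it follows that
\begin{equation}\label{filter}
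P\Lambda=hR_1,\qquad P(I-\Lambda)=\varepsilon^{3-k}R_2D^k,
\end{equation}
where $R_1$ and $R_2$ are polynomials in $D$ and $S$ whose coefficients depend only on $k$. Thus $\|R_1\|,\|R_2\|\le C$. For $k=3$, \eqref{filter} holds with $R_1=R_2=0$.

Write $x_n=x(t_n)$. The defect of the exact solution in \eqref{bdf} is
\[
T_n=\Big[\sum_{j=1}^{k-1}\frac{(D^jx)_n}j-h\dot x(t_n)\Big]-\big(P(I-\Lambda)x\big)_n .
\]
Both the bracket and $(D^kx)_n$ vanish on polynomials of degree less than $k$. By Taylor's theorem and the Cauchy--Schwarz inequality, each has norm at most $Ch^{k-1/2}\|x^{(k)}\|_{L^2(t_{n-k},t_n)}$. Summing squares and using \eqref{filter},
\[
\|T\|_{\ell^2}\le C\varepsilon^{3-k}h^{k-1/2}=Ch^{2k/3+1/2}.
\]

The error $e_n=Z_n-x_n$ vanishes for $n\le0$ and satisfies
\[
\big((D+\tfrac12D^2)e\big)_n=h\big(f(t_n,Z_n)-f(t_n,x_n)\big)-h(R_1e)_n-T_n .
\]
We use the standard energy identity for BDF2 \citep[Section V.6]{hairer96},
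\[
4\,\big\langle\big((D+\tfrac12D^2)e\big)_n,\,e_n\big\rangle=\mathcal E_n-\mathcal E_{n-1}+|(D^2e)_n|^2,\qquad
\mathcal E_n=|e_n|^2+|2e_n-e_{n-1}|^2 .
\]
Take the inner product of the error equation with the error, sum up to index $n$, and apply \eqref{diss}. This gives
\[
\tfrac14|e_n|^2\le Ch\sum_{i\le n}|e_i|^2+\sum_{i\le n}|T_i||e_i|\le Ch\sum_{i\le n}|e_i|^2+h^{-1}\|T\|_{\ell^2}^2 .
\]
Once $Ch\le\frac18$, the discrete Gr\"onwall inequality yields $\max_n|e_n|^2\le Ch^{-1}\|T\|^2_{\ell^2}\le Ch^{4k/3}$. This proves \textit{(ii)}.

\subsection*{Proof of \textit{(iii)}}

Consider one step, and let $\E_n$ denote expectation over its $\tau$ and $\zeta$ given the earlier steps. For any fixed continuously differentiable function $e$,
\begin{equation}\label{transport}
\|e\|_{n+1}^2-\|e\|_n^2=\E_n\big[|e(t_{n+1}-LU)|^2-|e(t_n-LU)|^2\big]=2h\,\E_n\ip{e(\tau)}{\dot e(\tau)}.
\end{equation}
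Write $\mathcal Le=e(\tau)+L\dot e(\tau)$. Let $\Pi$ be the orthogonal projection, in the norm $\|\cdot\|_{n+1}$, onto polynomials of degree less than $k$. The definition of $g$ and condition \eqref{m} give
\begin{equation}\label{rep}
\frac1L\int_{t_{n+1}-L}^{t_{n+1}}g\,e\,\mathrm dt=\mathcal L\Pi e,\qquad \|g\|_{n+1}^2\le m .
\end{equation}

Now put $e=u_n-x$, $\xi=x-\Pi x$ and $\Delta=Y-u_n(\tau)$. Then $\Pi e=e+\xi$. By \eqref{update} and \eqref{rep},
\begin{equation}\label{expand}
\|u_{n+1}-x\|_{n+1}^2\le\|e\|_{n+1}^2+\frac2m\ip\Delta{\mathcal Le+\mathcal L\xi}+\frac1m|\Delta|^2 .
\end{equation}
We have $Y-x(\tau)=e(\tau)+\Delta$, and \eqref{residual} gives $L\big(f(\tau,Y)-\dot x(\tau)\big)=L\dot e(\tau)+\Delta-L\zeta$. By \eqref{diss} the inner product of these two vectors is not positive, that is,
\[
\ip\Delta{\mathcal Le}\le-L\ip{e(\tau)}{\dot e(\tau)-\zeta}-|\Delta|^2+L\ip\Delta\zeta .
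\]
Insert this into \eqref{expand}, use $L=mh$, and complete the square in $\Delta$:
\[
\|u_{n+1}-x\|_{n+1}^2\le\|e\|_{n+1}^2-2h\ip{e(\tau)}{\dot e(\tau)-\zeta}+\frac1m|\mathcal L\xi+L\zeta|^2 .
\]
The variable $\zeta$ is centred and independent of $\tau$. So \eqref{transport} gives
\begin{equation}\label{onestep}
\E_n\|u_{n+1}-x\|_{n+1}^2\le\|u_n-x\|_n^2+\epsilon_n,\qquad
\epsilon_n=\frac1m\big(\E|\mathcal L\xi|^2+L^2\operatorname{tr}H\big),
\end{equation}
where $\epsilon_n$ is not random.

For two states advanced with the same $\tau$ and $\zeta$, apply the same calculation to $e=u_n-\tilde u_n$ and to the difference of the two values of $\Delta$. Now $\zeta$ cancels, and $\xi=0$ because $e$ is a polynomial. This gives the contractivity statement.

To bound $\epsilon_n$, let $q$ be the Taylor polynomial of $x$ of degree $k-1$ at the left end of $I=[t_n-L,t_{n+1}]$. Put $\mu_n=L^{k-1/2}\|x^{(k)}\|_{L^2(I)}$. Since $I$ has length at most $2L$, we have $|x-q|+L|\dot x-\dot q|\le C\mu_n$ on $I$. Also $\xi=(x-q)-\Pi(x-q)$, and \eqref{rep} gives $|\mathcal L\Pi(x-q)|\le\sqrt m\,\|x-q\|_{n+1}$. Hence $|\mathcal L\xi|\le C\mu_n$. Each time lies in at most $m+2$ of the intervals $I$, so
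\[
\sum_{n<N}\epsilon_n\le Ch^{2k-1}+mh\operatorname{tr}H\le Ch^{2k-1}.
\]

By \eqref{onestep}, the sequence $\Sigma_n=\|u_n-x\|_n^2+\sum_{i=n}^{N-1}\epsilon_i$ is a non-negative supermartingale. Both $u_0$ and $x$ vanish for $t\le0$, so $\Sigma_0\le Ch^{2k-1}$. Thus $\E\Sigma_n\le Ch^{2k-1}$, and the maximal inequality gives $\Prob(\max_n\Sigma_n>Ch^{2k-1}/\alpha)\le\alpha$. The supremum over a window of a polynomial of degree less than $k$ is at most $k$ times its window norm. Applying this to $u_{n+1}-q$ yields
\[
|u_{n+1}(t_{n+1})-x(t_{n+1})|\le k\|u_{n+1}-x\|_{n+1}+C\mu_n\le k\sqrt{\Sigma_{n+1}}+Ch^{k-1/2}.
\]
Both error bounds follow.

The final assertion is the argument of \citet{bakhvalov59}, which we recall in our query model. Take $d=1$ and $f(t,z)=\dot x(t)$, where
\[
x(t)=C^{-1}(2N)^{-k}\sum_{c=1}^{2N}\pm\,\sigma(2Nt-c+1).
\]
Here $\sigma$ is the step function from Step 2, the signs are independent and uniform, and $C$ is so large that the problem lies in $\mathcal F_k$. A query reveals at most the sign belonging to its own interval of length $1/(2N)$. Given the seed and the revealed signs, at least $N$ signs remain independent and uniform. The conditional variance of $x(1)$ is therefore at least $C^{-1}N^{1-2k}$. So the mean-square error is at least this large for some choice of signs. \qed

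\end{document}
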